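# Optimal Performance Bounds for Digital Twin-driven Reinforcement Learning: Polynomial-Time Calculation and a Sharp Threshold at the Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** A policy trained in a digital twin (DT) of a wireless network needs a bound on its real-world regret before it is deployed. Tao, Xu and You bounded this regret by a bisimulation metric plus the training error, both amplified by the horizon $H=1/(1-\gamma)$. We study the smallest valid bound: the largest real regret of any policy with a given training error in the DT. For policies that may use memory, we give an approximation scheme whose running time is polynomial in the model size, the inverse accuracy and $\log H$. A second scheme is nearly linear in the model size. For stationary deterministic policies, the optimal bound can be approximated within a factor $H$ in polynomial time, and every smaller factor is NP-hard. The same factor is a statistical threshold for policies with memory. At factor $H$, the number of real samples needed per state-action pair is at most logarithmic in the number of states. At every smaller factor it is linear, up to logarithms. As a by-product, we obtain a fully polynomial approximation scheme for undiscounted reachability in two-environment Markov decision processes.

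**Index Terms:** Digital twin, Markov decision process (MDP), policy transfer, approximation scheme, sample complexity.

## I. Introduction

Learning-based controllers for admission, scheduling and resource allocation need more exploration than a live wireless network can tolerate. They are therefore trained in a digital twin. Training is inexact, and its outcome depends on the algorithm, the architecture and the random seed. An operator consequently needs a guarantee that covers every policy that training might return.

Tao, Xu and You [1] asked for such a guarantee and constructed one from their DT bisimulation metric (DT-BSM) $\bar d$. They proved that a stationary policy with regret at most $\eta$ in the DT has real regret at most

$$2H\max_s\bar d(s,s)+(1+\gamma)H\eta. \tag{1}$$

They also gave a cheaper, weaker bound based on total variation, and estimated it from samples.

Bound (1) can reject an excellent twin. Suppose that the DT has the correct dynamics and that all its rewards are shifted by $c>0$. Every policy then has the same regret in both models, yet (1) exceeds $2cH^2+H\eta$. Deciding whether a twin is good enough requires the *smallest* valid bound. That quantity is an optimization over policies coupled across two different dynamics, and its tractability is the subject of this paper. The contributions are as follows.

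- We characterize the optimal bound for policies with memory and approximate it in polynomial time, even for exponentially long horizons. For moderate horizons, the cost is nearly linear in the model size.
- For the stationary policies of [1], we prove that the best approximation factor attainable in polynomial time is exactly $H$, unless P = NP.
- In the sampling model of [1], we prove that the sample size per state-action pair jumps from $O(\log|\mathcal S|)$ to $\tilde\Theta(|\mathcal S|)$ at exactly the same factor.

### A. Related Works

Bisimulation metrics for MDPs originate in [2] and were extended to pairs of MDPs in [1], [3]. They can now be calculated exactly in polynomial time [4], but this does not remove the slack in (1). Dann, Mansour and Mohri [5] learn simulators through a game against a policy that maximizes the value discrepancy.

Controlling several MDPs with one policy was studied for two environments by Raskin and Sankur [6], and for more in [7]. Their approximation algorithms take at least exponential time in the worst case. NP-hardness is known for multi-model optimization [8] and for set-valued near-optimal policies [9]. To our knowledge, neither the scheme nor the thresholds below were known.

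Several ideas used here are borrowed. Treating a promised payoff as a state variable comes from contract theory [10]. Rounding such a variable, or a likelihood ratio, gives schemes polynomial in the horizon [11], [12], and Section V-B adapts that method. Section V-A combines the smoothing of Bellman inequalities, due to Krylov [13], with approximate linear programming [14]. The new point is that a symmetry of the transfer problem permits exponentially accurate approximation with few parameters. The lower bounds use standard Label Cover gadgets [15]–[17] and moment matching [18], [19].

### B. Outline

Section II describes the problem, and Section III states the results. Section IV develops the transfer curve, and Section V calculates it. Section VI treats stationary policies, Section VII treats sampling, and Section VIII concludes.

## II. Problem Description

The real MDP is $\langle\mathcal S,\mathcal A,\mathbb P,R,\gamma\rangle$ and the DT MDP is $\langle\mathcal S,\mathcal A,\mathbb P',R',\gamma\rangle$. Here $\mathcal S=\{s_1,\dots,s_n\}$, $2\le|\mathcal A|<\infty$, $\gamma\in(0,1)$, and rewards lie in $[0,1]$. Algorithms receive rational data in binary. The notation $\tilde O$ hides logarithmic factors.

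A *history* is any finite alternating sequence of states and actions that begins and ends with a state. A *policy* assigns an action distribution to every history, so recurrent and randomized controllers are included. We call a policy *stationary* if it is a deterministic function of the last state, as in [1].

Let $\mathrm{Reg}_{\rm real}(\pi,h)\in[0,H]$ be the optimal value at the last state of $h$ minus the value of continuing with $\pi$. Define $\mathrm{Reg}_{\rm DT}$ likewise. The action gaps are

$$g(s,a)=V^*_{\rm real}(s)-Q^*_{\rm real}(s,a),\qquad g'(s,a)=V^*_{\rm DT}(s)-Q^*_{\rm DT}(s,a).$$

They are nonnegative and can be found exactly by linear programming. If $h$ ends at $s$, then

$$\mathrm{Reg}_{\rm real}(\pi,h)=\sum_a\pi(a|h)\Big[g(s,a)+\gamma\sum_t\mathbb P(t|s,a)\,\mathrm{Reg}_{\rm real}(\pi,(h,a,t))\Big]. \tag{2}$$

The same identity holds in the DT with $g'$ and $\mathbb P'$.

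A policy is *$\eta$-trained* if $\mathrm{Reg}_{\rm DT}(\pi,h)\le\eta$ for every $h$. For stationary policies, this is the condition $\|V^*_{\rm DT}-V^\pi_{\rm DT}\|\le\eta$ of [1]. For $\eta\ge H$, it imposes no restriction.

## III. Main Results

**Definition 1.** The *transfer curve* is

$$G_\eta(s,b)=\sup\{\mathrm{Reg}_{\rm real}(\pi,s):\ \pi\text{ is $\eta$-trained},\ \mathrm{Reg}_{\rm DT}(\pi,s)\le b\},\qquad b\ge0.$$

The *optimal bound* is $\Gamma(\eta)=\max_sG_\eta(s,\eta)$. Restricting the supremum to stationary policies gives $\Gamma_{\rm st}(\eta)$.

No metric can give a bound below $\Gamma(\eta)$ that is valid for all $\eta$-trained policies. Lemma 3 below shows that $\Gamma(\eta)$ never exceeds (1), although it covers more policies.

**Theorem 1.** Given the two MDPs, $0<\beta\le\eta$ and $\epsilon,\zeta\in(0,1]$, numbers $B_s$ satisfying

$$G_\eta(s,\beta)\le B_s\le G_{(1+\epsilon)\eta}\big(s,(1+\epsilon)\beta\big)+\zeta\qquad\text{for all }s \tag{3}$$

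can be calculated deterministically:

(a) in time polynomial in $1/\epsilon$ and the binary length of the input, and hence polynomial in $\log H$ and $\log(1/\zeta)$;

(b) given the gaps, with $\tilde O(|\mathcal A||\mathcal S|^2H^2/\epsilon)$ arithmetic operations.

The output is always a valid guarantee. Up to logarithms, part (b) has the same dependence on the model size as the total variation surrogate in [1].

If the training error is controlled only from the initial state, the approximation is purely multiplicative.

**Corollary 1.** For $0<\beta\le H$, the bound $\max_sG_H(s,\beta)$ can be calculated within a factor $1+\epsilon$ in time polynomial in $1/\epsilon$ and the input length.

The logarithmic dependence on $H$ also reaches an undiscounted problem of [6].

**Corollary 2.** Let two MDPs share their states, actions, initial state and an absorbing target. In time polynomial in $1/\epsilon$ and the input length, one can distinguish the following cases:

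- Some policy reaches the target with probabilities at least $v$ and $v'$ in the respective models.
- No policy does so with probabilities at least $v-\epsilon$ and $v'-\epsilon$.

**Definition 2.** For $\kappa\ge1$, a number $B$ is a *$(\kappa,\epsilon)$-bound* for $\Gamma$ at $\eta$ if

$$\Gamma(\eta)\le B\le\kappa\,\Gamma((1+\epsilon)\eta)+\epsilon.$$

The definition for $\Gamma_{\rm st}$ is the same.

Theorem 1 provides $(1,\epsilon)$-bounds for $\Gamma$. Removing memory changes the answer.

**Theorem 2.** Fix any rational $\gamma\in(0,1)$.

(a) An $(H,0)$-bound for $\Gamma_{\rm st}$ can be calculated in polynomial time.

(b) For every $\kappa<H$, there is $\epsilon>0$ such that calculating a $(\kappa,\epsilon)$-bound for $\Gamma_{\rm st}$ is NP-hard, even when $R=R'$.

Finally, suppose that the DT and $R$ are known, while $\mathbb P$ is observed through $K$ independent samples per state-action pair.

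**Theorem 3.** Let $\alpha\in(0,1)$.

(a) With $K=\tilde O(H^3|\mathcal S|/\epsilon^2)$, the transfer curve of the empirical MDP is within $\epsilon$ of $G_\eta(s,b)$ for all $\eta,s,b$, with probability at least $1-\alpha$.

(b) With $K\ge8H^6\epsilon^{-2}\ln(2|\mathcal S||\mathcal A|/\alpha)$, an $(H,\epsilon)$-bound for $\Gamma$ can be obtained with probability at least $1-\alpha$.

(c) For every $\gamma$ and $\kappa<H$, there are $\epsilon,c>0$ with the following property. For all large $|\mathcal S|$, any estimator that returns a $(\kappa,\epsilon)$-bound for $\Gamma$ with probability at least $2/3$ on every instance needs $K\ge c|\mathcal S|/\log|\mathcal S|$. This holds even with two actions.

## IV. The Transfer Curve

### A. Bellman Equation

A *plan* at $s$ consists of an action distribution $\sigma$ and budgets $b_{a,t}\in[0,\eta]$. The budget $b_{a,t}$ is the DT regret allowed after action $a$ leads to state $t$. The *cost* of the plan is

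$$\sum_a\sigma_a\Big[g'(s,a)+\gamma\sum_t\mathbb P'(t|s,a)\,b_{a,t}\Big].$$

For bounded functions $F_t$ on $[0,\eta]$ and any $b\ge0$, define

$$(\mathcal T_\eta F)_s(b)=\sup_{\text{plans of cost}\le b}\ \sum_a\sigma_a\Big[g(s,a)+\gamma\sum_t\mathbb P(t|s,a)F_t(b_{a,t})\Big]. \tag{4}$$

A plan of cost zero always exists.

**Lemma 1.** The function $G_\eta(s,\cdot)$ is nondecreasing and concave, with values in $[0,H]$. On $[0,\eta]$ we have $G_\eta=\mathcal T_\eta G_\eta$, and every bounded $F$ with $F\ge\mathcal T_\eta F$ satisfies $F\ge G_\eta$.

*Proof.* Monotonicity and the range are immediate.

For concavity, choose one of two $\eta$-trained policies by an initial coin toss. Given a history, the posterior weight of each is proportional to its prior times the product of its action probabilities. These weights do not depend on the MDP. Let $\pi$ play the posterior mixture, following the first policy wherever both weights vanish. In both MDPs, its regret after each history is the corresponding mixture of the two regrets. Hence $\pi$ is $\eta$-trained, which proves concavity.

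A policy feasible for $G_\eta(s,b)$ determines a plan through its first action distribution and the budgets $b_{a,t}=\mathrm{Reg}_{\rm DT}(\pi,(s,a,t))$. Its continuations are $\eta$-trained, so (2) gives $G_\eta\le\mathcal T_\eta G_\eta$.

Conversely, take a plan of cost at most $b\le\eta$. Play $\sigma$ at the initial state $s$, and continue with policies that nearly attain $G_\eta(t,b_{a,t})$. From other initial states, play optimally for the DT. This policy is $\eta$-trained and has DT regret at most $b$ at $s$. Thus (2) gives the reverse inequality.

Finally, $\mathcal T_\eta$ is a monotone $\gamma$-contraction in the supremum norm. If $F\ge\mathcal T_\eta F$, then $F\ge\mathcal T_\eta^kF\to G_\eta$. ∎

### B. Properties

Call $\phi(x)=\Lambda x+c$ an *inflation* if $\Lambda\ge1$ and $c\ge0$.

**Lemma 2.** Applying an inflation $\phi$ to all budgets of a plan of cost at most $b$ gives cost at most $\phi(b)$.

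*Proof.* Write the old cost as $x+\gamma y$, where $x\ge0$ is the expected gap and $y$ is the expected budget. The new cost is $x+\gamma(\Lambda y+c)\le\Lambda(x+\gamma y)+c$. ∎

**Lemma 3.** Let $\ell(\eta)$ be the maximum of $\sum_a\sigma_ag(s,a)$ over states $s$ and distributions $\sigma$ with $\sum_a\sigma_ag'(s,a)\le\eta$. Then

$$\ell(\eta)\le\Gamma(\eta)\le H\ell(\eta)\le2H\max_s\bar d(s,s)+H\eta.$$

*Proof.* Playing a maximizing $\sigma$ once and then acting optimally for the DT proves the first inequality. Every action distribution of an $\eta$-trained policy satisfies the constraint defining $\ell(\eta)$, so (2) proves the second.

The DT-BSM satisfies

$$\bar d(s,t)=\max_a\big\{|R(s,a)-R'(t,a)|+\gamma W_1\big(\mathbb P(\cdot|s,a),\mathbb P'(\cdot|t,a);\bar d\big)\big\}$$

and $|V^*_{\rm real}(s)-V^*_{\rm DT}(t)|\le\bar d(s,t)$ [1, Corollary 1]. Integrating the latter against an optimal coupling gives $|Q^*_{\rm real}(s,a)-Q^*_{\rm DT}(s,a)|\le\bar d(s,s)$. Thus $g(s,a)\le g'(s,a)+2\bar d(s,s)$, which proves the third inequality. ∎

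## V. Calculation of the Optimal Bound

Put $\eta^+=(1+\epsilon)\eta$ and $\tau=\epsilon\beta/4$. Since $e^{\epsilon/2}\le1+\epsilon$,

$$e^{\epsilon/4}(x+\tau)\le(1+\epsilon)\max\{x,\beta\}\qquad(x\ge0). \tag{5}$$

### A. Calculation for Arbitrarily Long Horizons

An error in (4) can be amplified $H$ times, so rounding the budgets requires a grid whose size grows polynomially with $H$. Instead, we show that a nearly optimal solution of $F\ge\mathcal T_\eta F$ is very smooth, and we search for it directly.

**Step 1: inequalities in at most four variables.** For a pair $(s,a)$, abbreviate

$$p_j=\mathbb P(s_j|s,a),\qquad p'_j=\mathbb P'(s_j|s,a),\qquad q_j=p'_1+\dots+p'_j.$$

A *certificate* on $[0,\eta]$ is a family of bounded functions $F_s$ and $E_{s,a,j}$, $1\le j\le n$, with $E_{s,a,0}=0$, such that

$$E_{s,a,j}(x)\ge E_{s,a,j-1}(u)+p_jF_{s_j}(b)\quad\text{if } q_{j-1}u+p'_jb\le q_jx, \tag{6}$$

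$$F_s(b)\ge\sum_{i=1}^2\sigma_i\big[g(s,a_i)+\gamma E_{s,a_i,n}(u_i)\big]\quad\text{if }\sum_{i=1}^2\sigma_i\big[g'(s,a_i)+\gamma u_i\big]\le b. \tag{7}$$

All arguments range over $[0,\eta]$, the actions $a_1,a_2$ are distinct, and $(\sigma_1,\sigma_2)$ is a probability vector.

**Lemma 4.** Every certificate satisfies $F_s\ge G_\eta(s,\cdot)$. Equality holds for a certificate whose functions are nondecreasing and take values in $[0,H]$.

*Proof.* Given a plan, let $u_{a,j}=\sum_{i\le j}p'_ib_{a,s_i}/q_j$, or zero if $q_j=0$. Applying (6) along these points gives

$$E_{s,a,n}(u_{a,n})\ge\sum_jp_jF_{s_j}(b_{a,s_j}).$$

With the budgets fixed, optimizing $\sigma$ in (4) is a linear program over a simplex with one additional constraint. It has a maximizer supported on at most two actions. Hence (7) gives $F\ge\mathcal T_\eta F$, and Lemma 1 applies.

For equality, take $F_s=G_\eta(s,\cdot)$ and

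$$E_{s,a,j}(x)=\sup\Big\{\sum_{i\le j}p_iG_\eta(s_i,b_i):\ b_i\in[0,\eta],\ \sum_{i\le j}p'_ib_i\le q_jx\Big\}.$$

Then (6) holds by definition, and (7) follows from $G_\eta=\mathcal T_\eta G_\eta$. ∎

**Step 2: smoothing.** Set

$$\delta=\frac{\zeta}{6H(n+1)},\qquad d=\lceil\log_2(2H/\delta)\rceil.$$

Let $Z$ be a sum of $d$ independent uniform variables on $[0,\epsilon/(4d)]$. Take the exact certificate of Lemma 4 on $[0,\eta^+]$, and replace each of its functions $f$ by

$$\tilde f(x)=\mathbb E\,f\big(e^Z(x+\tau)\big),\qquad x\in[0,\eta].$$

For each value of $Z$, the map $x\mapsto e^Z(x+\tau)$ is an inflation, and by (5) it sends $[0,\eta]$ into $[0,\eta^+]$. It preserves the condition in (6) because $q_{j-1}+p'_j=q_j$. It preserves the condition in (7) by Lemma 2.

Taking expectations shows that the functions $\tilde f$ form a certificate on $[0,\eta]$. Smoothing therefore introduces no error for the horizon to amplify. By (5),

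$$\tilde F_s(\beta)\le G_s^+:=G_{\eta^+}(s,(1+\epsilon)\beta). \tag{8}$$

**Step 3: polynomial approximation.** Partition $[0,\eta]$ at the points where $x+\tau=\tau(1+\epsilon/60)^k$. This gives $O(\epsilon^{-1}\log(1+\eta/\tau))$ intervals. On each interval, use the affine coordinate that ranges over $[0,1]$.

**Lemma 5.** On each interval, every $\tilde f$ is within $\delta/2$ of a polynomial of degree less than $d$ whose coefficients have absolute value at most $H2^d$.

*Proof.* Extend $f$ by a constant beyond $\eta^+$, and let $\psi(z)=\mathbb Ef(e^{z+Z})$. Differentiating a convolution with a uniform density gives a difference quotient. Hence $\psi^{(d-1)}$ is Lipschitz, and $|\psi^{(j)}|\le H(8d/\epsilon)^j$ almost everywhere for $j\le d$.

With $y=x+\tau$ we have $\tilde f(x)=\psi(\ln y)$, so

$$y^j\tilde f^{(j)}(x)=\big[\partial(\partial-1)\cdots(\partial-j+1)\psi\big](\ln y).$$

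The right side has absolute value at most $H(9d/\epsilon)^j$. In the local coordinate, the $j$th derivative is therefore bounded by $H(0.15d)^j$.

The Taylor coefficients at the left endpoint are at most $He^{0.15d}\le H2^d$ in absolute value. The remainder is at most

$$H(0.15d)^d/d!\le H(0.15e)^d\le H2^{-d}\le\delta/2.\qquad∎$$

We now make room for these errors. Let $c=(3n+2)H\delta$. Add $c$ to each $\tilde F_s$, and add $c(p_1+\dots+p_j)+3j\delta$ to $\tilde E_{s,a,j}$. Inequality (6) gains slack $3\delta$. Inequality (7) gains slack $c-\gamma(c+3n\delta)\ge2\delta$.

Every family within $\delta$ of the shifted functions is consequently a certificate. Since $c+\delta\le\zeta/2$, inequality (8) shows that it satisfies

$$F_s(\beta)\le G_s^++\zeta/2. \tag{9}$$

**Step 4: search.** Fix $s$ and a rational $v$. Consider piecewise polynomials of degree less than $d$ on our partition, with coefficients bounded by $H2^d+2$. Let $\mathcal K_v$ consist of the coefficient vectors that define a certificate with $F_s(\beta)\le v$. This is a compact convex set of polynomial dimension, with two properties:

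- If $\mathcal K_v$ is nonempty, then $v\ge G_\eta(s,\beta)$, by Lemma 4.
- If $v\ge G_s^++\zeta/2$, then $\mathcal K_v$ contains a cube of side $\delta/d$, by Lemma 5 and (9).

We use two published results. First, for a fixed number of real variables, one can decide a system of strict and nonstrict polynomial inequalities, and approximate a bounded solution to $k$ bits, in time polynomial in the degrees, the input length and $k$ [20].

Second, consider a compact convex set in a known ball. Suppose that an oracle either accepts a rational query point or returns a separating normal of supremum norm one, to any requested precision. The ellipsoid method then finds an accepted point or establishes that the volume is below a prescribed threshold. Its running time is polynomial in the dimension and in the binary lengths of the radius and the threshold [21, Theorem 3.2.1].

Our oracle first checks the coefficient bounds and $F_s(\beta)\le v$. It then enumerates the polynomially many instances of (6) and (7), together with the intervals containing their arguments. For each choice, a violation is a solution of a polynomial system in at most four variables, so it can be detected exactly.

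A violation gives a linear inequality that separates the query from $\mathcal K_v$. Its normal has supremum norm one, attained at the constant coefficient of the function on the left. The other entries are polynomials in the violating point and can be approximated to any required precision. The oracle accepts only members of $\mathcal K_v$.

The ellipsoid method therefore succeeds whenever $v\ge G_s^++\zeta/2$, and only when $v\ge G_\eta(s,\beta)$. Bisect $[0,H+1]$ to width $\zeta/2$, keeping a successful upper endpoint, and return that endpoint. This proves Theorem 1(a). ∎

*Proof of Corollary 1.* The restriction to $\eta$-trained policies is vacuous for $\eta\ge H$. Concavity and nonnegativity give $G_H(s,(1+\epsilon)\beta)\le(1+\epsilon)G_H(s,\beta)$.

If $g=0$, the answer is zero. Otherwise, start at a state with an action of largest real gap, play that action once with probability $\beta/H$, and act optimally for the DT in all other cases. This gives $\max_sG_H(s,\beta)\ge(\beta/H)\max g$. Theorem 1(a) with $\zeta=\min\{1,\epsilon(\beta/H)\max g\}$ now gives a factor $1+2\epsilon$. Rescale $\epsilon$. ∎

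Corollary 2 is proved in Appendix B.

### B. Calculation in Time Nearly Linear in the Model Size

Let $T=\lceil H\ln(H/\zeta)\rceil$, and consider the inflation

$$\phi(x)=\Big(1+\frac{\epsilon}{4T}\Big)(x+\tau)-\tau.$$

The points $\min\{\phi^k(0),\eta\}$ form a grid of size $\tilde O(H/\epsilon)$. Start from $F^0=H$. Let $F_s^{i+1}$ interpolate $b\mapsto(\mathcal T_\eta F^i)_s(\phi(b))$ linearly on this grid. We claim that, for $i\le T$ and $b\in[0,\eta]$,

$$G_\eta(s,b)\le F_s^i(b)\le G_{\eta^+}(s,\phi^i(b))+\gamma^iH. \tag{10}$$

The case $i=0$ is clear. Consecutive grid points satisfy $b_{k+1}\le\phi(b_k)$, so $F^{i+1}\ge\mathcal T_\eta F^i$. This preserves the left inequality.

At grid points, the right inequality is preserved by Lemmas 1 and 2, because (5) keeps all inflated budgets below $\eta^+$. It extends between grid points because its right side is concave. By (5) and (10), $B_s=F_s^T(\beta)$ satisfies (3).

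Each $F^i_s$ is concave and piecewise linear. For a fixed $(s,a)$, allocating the budgets is a fractional knapsack problem. Sorting the segments of all successors by gain per unit cost, with zero-cost segments first, gives its entire cost-value curve. The function $(\mathcal T_\eta F^i)_s$ is the least nondecreasing concave majorant of these curves over the actions. One iteration thus takes $\tilde O(|\mathcal A|n^2H/\epsilon)$ operations, which proves Theorem 1(b). ∎

## VI. The Threshold for Stationary Policies

### A. Attaining the Factor $H$

Some stationary $\eta$-trained policy uses $a$ at $s$ exactly when the DT, with that action forced at $s$, has optimal value at least $V^*_{\rm DT}-\eta$ in every state. Linear programming decides this.

Let $\ell_{\rm st}$ be the largest real gap among these pairs. By (2), $\ell_{\rm st}\le\Gamma_{\rm st}(\eta)\le H\ell_{\rm st}$. Returning $H\ell_{\rm st}$ proves Theorem 2(a). ∎

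### B. Hardness of Every Smaller Factor

We use the Label Cover theorem [15]–[17]. An instance is a biregular bipartite graph on $U\cup W$, with a map $f_{uw}:[q]\to[q]$ on each edge. A labeling $\lambda$ satisfies an edge if $f_{uw}(\lambda(u))=\lambda(w)$. For every $\xi>0$, there is a constant $q$ for which it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies at most a fraction $\xi$ of the edges.

Since $\kappa<H$, we can choose an integer $L\ge3$ with

$$H-\gamma H/L>\kappa(1+3\gamma H/L). \tag{11}$$

Put $r=\lceil L\ln L\rceil$ and $\xi=1/(2L^2r^2)$.

**Construction.** The state space has $L$ classes. Class $i$ contains:

- a *block state* $(i,u,z)$ for each $u\in U$ and $z\in[L]^q$;
- a *checker* $(i,w,u,u')$ for each $w\in W$ and each ordered pair of its neighbors.

For a label $\lambda$, write $C_i(u,\lambda)=\{(i,u,z):z_\lambda=1\}$.

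The DT has two actions at a block state. *Stay* earns 1 and remains at that state. *Deviate* earns 0 and moves to a uniformly random checker outside the current class.

An action at a checker is a pair $(\lambda,\lambda')$ with $f_{uw}(\lambda)=f_{u'w}(\lambda')$. It earns 1 and moves uniformly to $C_i(u,\lambda)\cup C_i(u',\lambda')$. If a checker has no such pair, the instance is unsatisfiable and we reject it directly. Duplicating actions gives a common action set.

The real MDP has the same rewards, but every action moves to a uniformly random block state. The construction has polynomial size. Both optimal value functions equal $H$, so *deviate* has gap 1 and all other actions have gap 0.

For a stationary policy, let $D$ be the set of deviating states, and let $\mu(D)$ be its density among block states. The largest real regret of the policy is

$$\mathbf 1\{D\ne\emptyset\}+\gamma H\mu(D). \tag{12}$$

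**Satisfiable instances.** Let $\lambda$ be a satisfying labeling. Stay on the sets $C_i(u,\lambda(u))$, deviate at all other block states, and use $\lambda$ at the checkers. In the DT, this policy deviates at most once, so it is 1-trained. Since $\mu(D)=1-1/L$ and $1+\gamma H=H$,

$$\Gamma_{\rm st}(1)\ge H-\gamma H/L. \tag{13}$$

**Instances of value at most $\xi$.** Take $0<\epsilon<\gamma^2/(4L^{q+2})$ and a stationary $(1+\epsilon)$-trained policy. Suppose that it deviates at some state $x$. We claim that $D$ has density at most $2/L$ in every class other than that of $x$.

Suppose instead that its density exceeds $2/L$ in another class $i$. Let $I$ contain those $u$ for which $D$ occupies more than a fraction $1/L$ of the block $\{(i,u,z)\}_z$. Averaging gives $|I|\ge|U|/L$. Define the lists

$$\mathcal L(u)=\{\lambda:C_i(u,\lambda)\cap D=\emptyset\}.$$

For $u\in I$, we have $(1-1/L)^{|\mathcal L(u)|}>1/L$, so $|\mathcal L(u)|\le r$.

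Say that a checker of class $i$ *passes* if both its chosen labels belong to the corresponding lists. By biregularity and Jensen's inequality, at least a fraction $1/L^2$ of the checkers in this class have $u,u'\in I$. Let $\theta$ be the fraction that have this property and pass.

Give each $u\in I$ with a nonempty list an independent uniform label from that list, and label the rest of $U$ arbitrarily. Give each $w$ the projected label of a random neighbor. The expected fraction of satisfied edges is at least $\theta/r^2$. Therefore $\theta\le r^2\xi=1/(2L^2)$, and at least a fraction $1/(2L^2)$ of the checkers in class $i$ fail.

A failing checker moves into $D$ with probability at least $1/(2L^{q-1})$. The DT regret at $x$ is thus at least

$$1+\gamma^2\cdot\frac1L\cdot\frac1{2L^2}\cdot\frac1{2L^{q-1}}>1+\epsilon,$$

a contradiction. This proves the claim, so $\mu(D)\le3/L$. By (12),

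$$\Gamma_{\rm st}(1+\epsilon)\le1+3\gamma H/L. \tag{14}$$

Choose $\epsilon$ also smaller than the difference between the two sides of (11). A $(\kappa,\epsilon)$-bound at $\eta=1$ then distinguishes (13) from (14). This proves Theorem 2(b). ∎

## VII. Empirical Transfer Curve

### A. Sufficient Sample Sizes

Hats denote quantities in the empirical MDP. The method of types gives, for each row,

$$\Pr\{\mathrm{KL}(\hat{\mathbb P}\|\mathbb P)>x\}\le(K+1)^ne^{-Kx}.$$

Take $x=\epsilon^2/(2H^3)$. With $K=\tilde O(n/x)$, all rows have divergence at most $x$ with probability at least $1-\alpha$.

On this event, the laws of the first $k$ transitions under any policy have divergence at most $kx$, by the chain rule. Pinsker's and Jensen's inequalities give

$$|\hat V^\pi(s)-V^\pi_{\rm real}(s)|\le\sum_{k\ge0}\gamma^k\sqrt{kx/2}\le\sqrt{H^3x/2}=\epsilon/2.$$

Every regret is therefore accurate within $\epsilon$. The feasible policies in Definition 1 depend only on the DT, which proves Theorem 3(a).

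For part (b), Bellman contraction and Hoeffding's inequality give, with probability at least $1-\alpha$,

$$\|\hat g-g\|_\infty\le2H\|(\hat{\mathbb P}-\mathbb P)V^*_{\rm real}\|_\infty\le2H^2\sqrt{\frac{\ln(2n|\mathcal A|/\alpha)}{2K}}\le\frac{\epsilon}{2H}.$$

By Lemma 3, $H\hat\ell(\eta)+\epsilon/2$ lies between $\Gamma(\eta)$ and $H\Gamma(\eta)+\epsilon$. ∎

### B. Necessary Sample Size Below the Factor $H$

Let every row of the DT be uniform on $n$ states. In both models, each state has a good action with reward 1 and a bad action with reward 0. Their gaps are 0 and 1, whatever the dynamics. Fix an integer $m\ge8$ and put $\delta=6/m$.

*Close case.* Suppose that every real row is within $\delta$ of uniform in total variation. For a $(1+\epsilon)$-trained policy, let $\Delta=\sup_h(\mathrm{Reg}_{\rm real}-\mathrm{Reg}_{\rm DT})$. Subtracting the two versions of (2) gives $\Delta\le\gamma\Delta+\gamma\delta(1+\epsilon)$. Hence

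$$\Gamma(1+\epsilon)\le(1+\epsilon)(1+H\delta).$$

*Far case.* Suppose that every real row has support of size at most $\delta n$. Play the bad action with probability $1-\delta$ as long as every observed transition is possible in the real MDP. Afterwards, always play the good action. The DT regret after any history is at most $(1-\delta)/(1-\gamma\delta)\le1$. In the real MDP, the policy never switches. Hence

$$\Gamma(1)\ge(1-\delta)H.$$

Choose $m$ large and $\epsilon$ small so that $(1-\delta)H>\kappa(1+\epsilon)(1+H\delta)+\epsilon$. A $(\kappa,\epsilon)$-bound then distinguishes the two cases. We show that small samples cannot.

**Lemma 6.** For every $J\ge1$, there are random variables $X_0,X_1\in[0,m^2J^2]$ with mean one and equal moments up to order $J$, such that

$$\Pr\{X_0=1\}\ge1-4/m,\qquad\Pr\{X_1>0\}\le1/m.$$

The proof is in Appendix A. Set

$$J=\lceil3\log_2n\rceil,\qquad K=\lfloor n/(16em^2J)\rfloor.$$

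Under hypothesis $i$, generate each of the $2n$ real rows by normalizing $n$ independent copies of $X_i$. Use the uniform row if all copies vanish.

By Hoeffding's inequality, the following hold for all rows with probability $1-o(1)$:

- The weights sum to within $n/m$ of $n$.
- Under hypothesis 0, at least $(1-5/m)n$ weights equal one.
- Under hypothesis 1, at most $2n/m$ weights are positive.

Under hypothesis 0, each row then shares mass at least $(1-5/m)/(1+1/m)\ge1-\delta$ with the uniform law. The two hypotheses thus give the close and far cases, respectively.

For each entry with weight $X$, observe an independent Poisson count of mean $4KX/n$. With probability $1-o(1)$, every row receives at least $K$ observations. Given their number, these form an independent sample from the row, so the estimator can be run on a random subset of $K$ of them.

All Poisson means are at most $\lambda=J/(4e)$. Expand their probability mass functions as power series in the mean. The terms of degree at most $J$ have equal expectations under the two hypotheses. The total variation between the two laws of one count is therefore at most

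$$\sum_{j>J}\frac{(2\lambda)^j}{j!}\le\sum_{j>J}2^{-j}\le n^{-3}.$$

Over all $2n^2$ independent counts, it is at most $2/n$. No test can succeed with probability $2/3-o(1)$ under both hypotheses. An estimator using fewer samples could ignore the surplus, so Theorem 3(c) follows. ∎

## VIII. Conclusion

The smallest valid deployment guarantee for a digital twin can be approximated in polynomial time at any horizon, provided that it covers policies with memory. A loss of exactly $1/(1-\gamma)$ marks two limits: efficient calculation for stationary deterministic policies, and estimation from few samples per state-action pair for policies with memory.

The results concern explicitly represented finite MDPs and have not been tested numerically. The scheme for long horizons uses the ellipsoid method and is not intended as a practical implementation. The thresholds for randomized stationary policies and for adaptively allocated samples are not determined here.

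## Appendix A: Proof of Lemma 6

Take the nodes $y_0=m$ and $y_j=m^2j^2$ for $1\le j\le J$. Lagrange interpolation gives

$$f(1)=\sum_{j=0}^J\omega_jf(y_j)$$

for every polynomial $f$ of degree at most $J$. Here $\omega_0>0$, and for $j\ge1$,

$$|\omega_j|\le\frac{m-1}{m^2j^2-m}\prod_{\substack{1\le i\le J\\ i\ne j}}\frac{i^2}{|i^2-j^2|}\le\frac1{mj^2}\cdot\frac{2(J!)^2}{(J-j)!(J+j)!}\le\frac2{mj^2}.$$

Move the negative terms to the left and normalize both sides. This gives probability measures $\nu_0,\nu_1$ on $[1,m^2J^2]$ with equal moments up to order $J$. Since $\sum_{j\ge1}|\omega_j|\le4/m$, we have $\nu_0(\{1\})\ge1-4/m$. The measure $\nu_1$ is supported on $[m,m^2J^2]$.

Set $\Pr\{X_i=x\}=\nu_i(\{x\})/x$ for $x\ge1$, and put the remaining mass at zero. Then $\mathbb EX_i^k=\int x^{k-1}d\nu_i$ for $k\ge1$, and all the claims follow. ∎

## Appendix B: Proof of Corollary 2

Assume $v,v'\in[0,1]$ and $\epsilon\le1$. Let $\alpha=\epsilon/8$, and let $M$ be a common denominator of all transition probabilities. Put

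$$N=\lceil2M^2\ln(1/\alpha)\rceil,\qquad k=\lceil M^n\ln((N+1)/\alpha)\rceil,\qquad T=(N+1)nk.$$

We first show that imposing the deadline $T$ costs at most $2\alpha$ in each reachability probability. The pairs of probabilities achievable by time $T$ form a compact convex set. By separation, it suffices to prove the claim for each weighted average of the two probabilities.

Call a step *informative* if its transition rows differ between the models. Such rows have total variation at least $1/M$, so

$$\sum_t\sqrt{\mathbb P(t|s,a)\mathbb P'(t|s,a)}\le\sqrt{1-M^{-2}}\le e^{-1/(2M^2)}.$$

For any policy, summing over histories $h$ that end at the $N$th informative step gives

$$\sum_h\min\{\Pr(h),\Pr{}'(h)\}\le\sum_h\sqrt{\Pr(h)\Pr{}'(h)}\le\alpha.$$

At each such history, switch to an optimal stationary policy for the model with the larger weighted likelihood. This loses at most $\alpha$ in the weighted objective.

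Optimizing over policies of this form is a finite reachability problem. Its state consists of the current state and the list of informative transitions, which determines the posterior. It has an optimal deterministic policy depending only on these data.

In either model, this policy runs through at most $N+1$ phases, each a Markov chain on at most $n$ states. A phase ends at the target or, except in the last phase, at an informative step. Whenever ending is possible, it occurs within $n$ steps with probability at least $M^{-n}$. The probability that some phase ends only after more than $nk$ steps is thus at most $(N+1)(1-M^{-n})^k\le\alpha$. This proves the deadline claim.

Now set $\gamma=1-\alpha/T$, which has polynomial binary length. Treat the first model as real, with reward 1 off the target and 0 on it. Treat the second as the DT, with the opposite rewards. If $\theta$ is the hitting time, then

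$$V^\pi_{\rm real}=H(1-\mathbb E\gamma^\theta),\qquad V^\pi_{\rm DT}=H\,\mathbb E'\gamma^\theta.$$

In the first case of the corollary, some policy has $\mathbb E\gamma^\theta\ge v-3\alpha$ and $\mathbb E'\gamma^\theta\ge v'-3\alpha$.

For the initial state $s$, let $\beta=V^*_{\rm DT}(s)-H(v'-4\alpha)\le2H$, and reject if $\beta\le0$. Otherwise apply Theorem 1(a) with $\eta=2H$ and both tolerances equal to $\alpha$. Accept exactly when

$$B_s\ge V^*_{\rm real}(s)-H+H(v-3\alpha).$$

The first case is accepted. Conversely, acceptance and (3) give a policy with $\mathbb E\gamma^\theta\ge v-5\alpha$ and $\mathbb E'\gamma^\theta\ge v'-6\alpha$. Its reachability probabilities are at least these values, which excludes the second case. ∎
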